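\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On an explicit maximizing sequence for the dual of Gale's example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a shorter proof of Z\u{a}linescu's result on the duality gap and dual
solvability in the perturbed Gale example, by writing down one sequence of dual
feasible points which is maximizing in all cases.
\end{abstract}

\section{Introduction}

This note deals with the linear programming problem

\medskip(PG$_{c,b}$) \ minimize $\ \sum_{k\geq0}c_{k}x_{k}$ \ s.t. \
$x_{0}+\sum_{k\geq1}kx_{k}=b_{1}$, \ $\sum_{k\geq1}x_{k}=b_{2}$, \ $x\geq0$,

\medskip\noindent paired with

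\medskip(PG$_{c,b}^{\ast}$) \ maximize $\ b_{1}y_{1}+b_{2}y_{2}$ \ s.t. \
$y_{1}\leq c_{0}$, \ $ky_{1}+y_{2}\leq c_{k}$ \ $(k\geq1)$.

\medskip\noindent Here $\mathbb{N}:=\{0,1,2,\ldots\}$, the data are
$b\in\mathbb{R}^{2}$ and $c\in\mathbb{R}^{\mathbb{N}}$, and the unknowns are a
finitely supported real sequence $x=(x_{k})_{k\in\mathbb{N}}$ and
$y\in\mathbb{R}^{2}$. For $b=(1,0)$ and $c=(1,0,0,\ldots)$ one recovers Gale's
example of a positive duality gap (see \cite[Example (3.5)]{VanWet68} and
\cite[Sect.\ 3.4]{AndNas87}), itself a variant of an example from
\cite{DufKar65}.

\smallskip Perturbations of $b$ alone are studied in \cite{KhMoTr19} and, more
recently, in \cite[Examples 3.1, 3.2]{KhKhMo26}. Vinh, Kim, Tam and Yen
\cite{ViKiTaYe16} let both $b$ and $c$ vary. For $b_{1}>b_{2}=0$ they decided
when the gap is positive under a growth assumption on $c$, and asked whether
that assumption can be dropped. Z\u{a}linescu settled the question in
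\cite[Prop.\ 8]{Zal22}, the main new result of that paper, by computing the gap
for every $c$ with feasible dual and determining when the dual value is
attained. We know of no other proof of this result in the literature.

\smallskip In Section 2 we prove all of \cite[Prop.\ 8]{Zal22} from the
definitions. Section 3 is a supplement, not needed for that proof, which treats
the case $b_{2}>0$ without convex analysis. The statements from
\cite{ViKiTaYe16} are quoted in the form given in \cite{Zal22}.

\smallskip We keep the notation of \cite{Zal22}. Thus $F(b)$ and $F^{\ast}(c)$
are the feasible sets of (PG$_{c,b}$) and (PG$_{c,b}^{\ast}$), while
$\varphi(c,b)$ and $\psi(c,b)$ are their values. When both sets are nonempty,
$g(c,b):=\varphi(c,b)-\psi(c,b)$ is the \emph{duality gap}. The unit sequences
are denoted by $e_{0},e_{1},\ldots$, and $\mathbb{R}_{+}:=[0,\infty[$.

\section{An alternative proof for the duality gap formula}

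To say that $F^{\ast}(c)\neq\emptyset$ is to say that
\begin{equation}
c_{0}=u+\beta_{0},\qquad c_{k}=ku+v+\beta_{k}\quad(k\geq1)\label{r-c}
\end{equation}
for some $(u,v)\in\mathbb{R}^{2}$ and
$(\beta_{k})_{k\in\mathbb{N}}\in\mathbb{R}_{+}^{\mathbb{N}}$. Fix any such
representation and put
\[
\overline{\beta}:=\liminf_{k\rightarrow\infty}\beta_{k}/k\in[0,\infty],\qquad
\mu:=\min\{\beta_{0},\overline{\beta}\}\in\mathbb{R}_{+}.
\]

\begin{proposition}
\label{p1}\emph{(See \cite[Prop.\ 8]{Zal22}.)} Let $c$ be given by
$(\ref{r-c})$, and let $b=(b_{1},0)$, where $b_{1}>0$. Then
$F(b)=\{b_{1}e_{0}\}$ and
\begin{equation}
\varphi(c,b)=b_{1}c_{0},\qquad\psi(c,b)=b_{1}(u+\mu),\qquad
g(c,b)=b_{1}\max\{0,\beta_{0}-\overline{\beta}\}.\label{r-val}
\end{equation}
As for the attainment of the dual value:

\emph{(i)} if $\mu=0$, it is attained at $(u,v)$;

\emph{(ii)} if $\beta_{0}<\overline{\beta}$, it is attained;

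\emph{(iii)} if $\beta_{0}\geq\overline{\beta}$, it is attained exactly when
$\inf_{k\geq1}(\beta_{k}-\overline{\beta}k)\in\mathbb{R}$.
\end{proposition}

Proof. The constraints $x\geq0$ and $\sum_{k\geq1}x_{k}=0$ force $x_{k}=0$ for
$k\geq1$; hence $F(b)=\{b_{1}e_{0}\}$ and $\varphi(c,b)=b_{1}c_{0}$. The dual
objective at $(u+s,v+t)$ is $b_{1}(u+s)$, and by (\ref{r-c}),
\begin{equation}
(u+s,v+t)\in F^{\ast}(c)\ \Longleftrightarrow\ \big[s\leq\beta_{0}
\text{ \ and \ }ks+t\leq\beta_{k}\text{ for all }k\geq1\big].\label{r-feas}
\end{equation}
Dividing by $k$ and taking lower limits, we see that feasibility implies
$s\leq\mu$. On the other hand, for $n\in\mathbb{N}$ set
\begin{equation}
s_{n}:=\min\Big\{\beta_{0},\,\inf_{k>n}\beta_{k}/k\Big\}\geq0,\qquad
y^{n}:=(u+s_{n},\,v-ns_{n}).\label{r-seq}
\end{equation}
Then $y^{n}\in F^{\ast}(c)$, because
\begin{equation}
(k-n)s_{n}\leq\beta_{k}\qquad(k\geq1);\label{r-key}
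\end{equation}
indeed, the left side is at most $0$ for $k\leq n$, and at most
$ks_{n}\leq\beta_{k}$ for $k>n$. By the definition of the lower limit,
$s_{n}\rightarrow\mu$. So $\psi(c,b)=b_{1}(u+\mu)$ and
$g(c,b)=b_{1}(\beta_{0}-\mu)$, which proves (\ref{r-val}).

By (\ref{r-feas}), the dual optimal solutions are therefore the points
$(u+\mu,v+t)$ with $t\in\mathbb{R}$ and $t\leq\inf_{k\geq1}(\beta_{k}-\mu k)$.
This gives (i) for $\mu=0$ and (iii) for $\mu=\overline{\beta}$. In (ii) one has
$s_{n}=\beta_{0}=\mu$ for large $n$, and then $y^{n}$ is optimal.
\hfill$\square$

\begin{remark}
\label{rem1}A dual feasible point is a line of slope at most $c_{0}$ lying on or
below all the points $(k,c_{k})$, $k\geq1$. The line $y^{n}$ is obtained by
turning the given line $k\mapsto ku+v$ counterclockwise about its point of
abscissa $n$. To the left of the pivot the line can only go down, so that, of
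these points, only those with $k>n$ can obstruct the rotation. This is why the
tails of $(\beta_{k}/k)$ govern the gap.
\end{remark}

The proof in \cite{Zal22} is elementary too. The computation of $F(b)$, the
bound $s\leq\mu$, and the use of (\ref{r-feas}) to get (iii) are taken from it.
What we replace is its main step, the construction of optimal or nearly optimal
dual points. In \cite[Lem.\ 7]{Zal22} one prescribes a slope increment
$\beta^{\prime}<\overline{\beta}$, selects an index beyond which the constraints
hold, and repairs the remaining ones by lowering the intercept through two
successive minima. The value $\psi(c,b)$ is then found separately for $\mu=0$
and $\mu>0$, in the latter case by letting $\beta^{\prime}$ tend to $\mu$, and
the lemma is applied once more for (ii). With (\ref{r-seq}) no constraint has to
be repaired. The single inequality (\ref{r-key}) takes the place of that
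construction, the distinction between $\mu=0$ and $\mu>0$ disappears, and the
same sequence yields both the value and (ii).

Producing feasible points of a semi-infinite system by sending a variable with
coefficients of constant sign (here $y_{2}$) far in the favorable direction is a
known device; see the treatment of ``dirty'' variables by Basu, Martin and Ryan
\cite[Def.\ 2.12, Th.\ 2.14]{BaMaRy15}. The point of (\ref{r-seq}) is that the
displacement can be tied to the slope, as $-ns_{n}$.

\smallskip Claim 2 of \cite{ViKiTaYe16} says that, when $\overline{\beta}=0$,
the gap is positive precisely if $\beta_{0}>0$. By (\ref{r-val}), the general
condition is $\beta_{0}>\overline{\beta}$, which is the answer found in
\cite{Zal22}. The following data illustrate this, as well as both alternatives
in (iii).

\begin{example}
\label{ex1}Let $b:=(1,0)$, $u:=v:=0$ and $\beta_{0}:=1$, and take either
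$\beta_{k}:=k$ for all $k\geq1$, or $\beta_{k}:=k-\sqrt{k}$ for all $k\geq1$. In
both cases $\overline{\beta}=1$, so $g(c,b)=0$ although $\beta_{0}>0$. The dual
value is attained in the first case, but not in the second.
\end{example}

\section{On the other right-hand sides in Gale's example}

If $F(b)\neq\emptyset$, then $b_{1}\geq b_{2}\geq0$. For $b=0$ one has
$F(b)=\{0\}$, and both values vanish whenever $F^{\ast}(c)\neq\emptyset$. So,
after Proposition \ref{p1}, only the case $b_{1}\geq b_{2}>0$ is left. We shall
use weak duality: if $x\in F(b)$ and $y\in F^{\ast}(c)$, then multiplying the
dual constraints by the $x_{k}$ and adding gives
$b_{1}y_{1}+b_{2}y_{2}\leq\sum_{k\geq0}c_{k}x_{k}$.

\begin{proposition}
\label{p2}Let $c$ be given by $(\ref{r-c})$, and let $b_{1}\geq b_{2}>0$. Then
$F(b)\neq\emptyset$, $g(c,b)=0$, and the dual value is attained.
\end{proposition}

Proof. After scaling, we may suppose that $b=(r,1)$ with $r\geq1$. Since
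$e_{1}+(r-1)e_{0}\in F(b)$ and $(u,v)\in F^{\ast}(c)$, the value
$\gamma:=\varphi(c,b)$ is finite. By weak duality, it suffices to find a dual
feasible point with objective at least $\gamma$. If $r=1$, then
$(u-\beta_{1},v+2\beta_{1})$ is feasible by (\ref{r-feas}), and its objective is
$c_{1}\geq\gamma$.

Let $r>1$, and let $p$ be the largest of the finitely many numbers
$(\gamma-c_{k})/(r-k)$ with $1\leq k<r$, attained at $k=j$; thus
$\gamma=c_{j}+(r-j)p$. The point $(p,\gamma-rp)$ has objective $\gamma$, and it
satisfies the dual constraints with $1\leq k<r$ by the choice of $p$. For
$k\geq r$, the sequences
\[
e_{j}+(r-j)e_{0}\qquad\text{and}\qquad e_{j}+\frac{r-j}{k-j}\,(e_{k}-e_{j})
\]
belong to $F(b)$, so their costs are at least $c_{j}+(r-j)p$. This means that
$p\leq c_{0}$ and $p\leq(c_{k}-c_{j})/(k-j)$. The last inequality gives
$kp+\gamma-rp=c_{j}+(k-j)p\leq c_{k}$, and so $(p,\gamma-rp)\in F^{\ast}(c)$.
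\hfill$\square$

\medskip No novelty is claimed for the statement of Proposition \ref{p2}. For
$b_{1}>b_{2}>0$, the absence of a gap is Claim 4 of \cite{ViKiTaYe16}. In
\cite{Zal22} it is deduced, along with dual attainment, from Corollary 5 of that
paper, which relies on the general duality theorem \cite[Th.\ 2.7.1]{Zal02}. The
choice of $p$ above is the classical comparison of slopes used in the
one-dimensional step of the Hahn--Banach theorem.

\begin{thebibliography}{9}

\bibitem{AndNas87}E. J. Anderson, P. Nash, \emph{Linear Programming in
Infinite-Dimensional Spaces: Theory and Applications}, Wiley, Chichester, 1987.

\bibitem{BaMaRy15}A. Basu, K. Martin, C. T. Ryan, Projection: a unified approach
to semi-infinite linear programs and duality in convex programming, \emph{Math.
Oper. Res.} 40 (2015), 146--170; numbering as in arXiv:1304.3030.

\bibitem{DufKar65}R. J. Duffin, L. A. Karlovitz, An infinite linear program with
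a duality gap, \emph{Management Sci.} 12 (1965), 122--134.

\bibitem{KhKhMo26}P. D. Khanh, V. V. H. Khoa, T. H. Mo, Algebraic Farkas lemma
and strong duality for perturbed conic linear programming, arXiv:2601.10390
(2026).

\bibitem{KhMoTr19}P. D. Khanh, T. H. Mo, T. T. T. Tran, Necessary and sufficient
conditions for qualitative properties of infinite dimensional linear programming
problems, \emph{Numer. Funct. Anal. Optim.} 40 (2019),
doi:10.1080/01630563.2019.1566244.

\bibitem{VanWet68}R. M. Van Slyke, R. J.-B. Wets, A duality theory for abstract
mathematical programs with applications to optimal control theory, \emph{J.
Math. Anal. Appl.} 22 (1968), 679--706.

\bibitem{ViKiTaYe16}N. T. Vinh, D. S. Kim, N. N. Tam, N. D. Yen, Duality gap
function in infinite dimensional linear programming, \emph{J. Math. Anal. Appl.}
437 (2016), 1--15.

\bibitem{Zal02}C. Z\u{a}linescu, \emph{Convex Analysis in General Vector
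Spaces}, World Scientific, River Edge, NJ, 2002.

\bibitem{Zal22}C. Z\u{a}linescu, On the duality gap and Gale's example in conic
linear programming, arXiv:2205.12631 (2022).

\end{thebibliography}

\end{document}
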